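# Worst-Case Projection Tolerances for the Inexact Steihaug–Toint Method in Matrix-Free Trust-Region SQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix-free trust-region sequential quadratic programming (SQP) method of Heinkenschloss and Ridzal computes its tangential step by a Steihaug–Toint conjugate gradient (STCG) iteration with inexact null-space projections. We determine, up to absolute constants, the largest relative projection error for which the computed step, once projected exactly, is guaranteed to decrease the true quadratic model. We assume exact arithmetic, no iteration cap, an STCG tolerance $\tau\le1/4$, and a sufficiently large parameter $\kappa$. Without the method's optional orthogonality monitor, the threshold is $(\tau/\kappa)^{5/3}$ if $\kappa$ bounds the scaled trust-region radius. It is $\tau\kappa^{-3/2}/\sqrt{\log(\kappa/\tau)}$ if the Hessian $H$ is bounded below by $\|H\|/\kappa$ on the null space, and $\tau\kappa^{-1}/\sqrt{\log(\kappa/\tau)}$ if $H$ is also positive semidefinite. With the monitor set at level $1/4$, only the logarithms disappear. We also construct strongly convex quadratic programs on which projection errors of order $\tau/\kappa$ pass every test of the SQP method and make it converge with factor $1-\eta_1$, where $\eta_1\le1/2$ is the step acceptance parameter.

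**Key words.** sequential quadratic programming, trust region, projected conjugate gradients, inexact projections, lower bounds

**AMS subject classifications.** 90C55, 65K05, 65F10

## 1. Introduction

Composite-step SQP methods compute a tangential step by approximately minimizing a quadratic model over the null space of the constraint Jacobian. In a matrix-free implementation, each projection onto this null space requires an iterative solve, and the tolerance of these solves must be chosen. Heinkenschloss and Ridzal [5] extended the STCG method [12, 13] to this setting; see also [1]. They prove a fraction of Cauchy decrease for a perturbed model and global convergence of the SQP method, and their experiments succeed with very coarse tolerances. Their theory does not say when the computed step is also good for the unperturbed model, which matters for the speed of the outer iteration.

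In this paper we answer that question in the worst case. Let $H$ be the Hessian, $g$ the gradient, $W$ the exact projection, $\Delta$ the trust-region radius, and $\tau\le1/4$ the relative STCG tolerance. Put $\Lambda=\log(\kappa/\tau)$. Table 1 lists the thresholds for the relative projection error.

**Table 1.** *Thresholds up to absolute constants, for large $\kappa$, in exact arithmetic and with no iteration cap.*

| Class | Assumption | No monitor: $\xi_i$ | Monitor at level $1/4$: $\bar\xi_i$ |
|---|---|---|---|
| (P1) | $\Vert H\Vert\Delta\le\kappa\Vert Wg\Vert$ | $(\tau/\kappa)^{5/3}$ | $(\tau/\kappa)^{5/3}$ |
| (P2) | $H\succeq\Vert H\Vert/\kappa$ on the null space | $\tau\kappa^{-3/2}\Lambda^{-1/2}$ | $\tau\kappa^{-3/2}$ |
| (P3) | (P2), and $H\succeq0$ on the whole space | $\tau\kappa^{-1}\Lambda^{-1/2}$ | $\tau\kappa^{-1}$ |

Below a small multiple of the threshold, the projected step achieves at least half of the predicted decrease, however the errors are chosen (Theorem 3.4). At a large multiple, there is a problem with one constraint on which the stopping conditions of [5] hold and the projected step *increases* the model (Theorem 4.1). For the monitor level $1/2$ used in [5], the threshold lies between the two columns.

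The mechanism is as follows. The component of the residual normal to the null space need not become small. Its inner products with the projection errors gradually destroy the orthogonality of the projected residuals. Once their null-space components become linearly dependent, a normal direction can enter the search space, although every projected residual is almost tangential.

The closest earlier result is [5, Theorem B.1]. Under an orthogonality condition, it bounds the distance between $W$ and a linear operator that reproduces the inexact projections. Our examples show that the step can fail when this distance is far smaller than that bound. Gould, Hribar, and Nocedal [4] identified the large normal component of the residual as a source of harmful rounding errors in projected CG, and proposed iterative refinement and a residual update. Jiránek and Rozložník [7] bound the attainable accuracy of inexact saddle-point solvers. For deflated CG, Kahl and Rittich [8] use inexact Krylov theory [11] to obtain inner tolerances proportional to the outer one, with an unspecified constant. Analyses of variable preconditioning [3, 9, 10] treat positive definite systems, where errors can slow convergence but cannot produce infeasible directions. We know of no earlier matching upper and lower bounds for the present question.

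Two of our tools are classical. The use of tridiagonal matrices to prescribe a CG run goes back to Hestenes and Stiefel [6]. Sums of inverse squared residual norms are familiar from the comparison of Galerkin and minimal residual methods [2].

Section 2 recalls the algorithm. Section 3 proves that the tolerances in Table 1 suffice, and section 4 shows that they cannot be relaxed. Section 5 treats the full SQP iteration. The construction that yields the logarithmic factor is given in Appendix A.

## 2. The tangential subproblem and the inexact STCG method

We fix one SQP iteration and omit its index. Let $\mathcal X$ be a real Hilbert space, $c_x$ the surjective constraint Jacobian, and $W$ the orthogonal projection onto $\mathcal N=\mathrm{Null}(c_x)$. Let $H\ne0$ be bounded and self-adjoint, let $Wg\ne0$, and let the quasi-normal step $n$ satisfy $\|n\|<\Delta$. The tangential subproblem is

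$$\min\ q(t)=\langle Wg,t\rangle+\tfrac12\langle t,Ht\rangle\quad\text{s.t.}\quad t\in\mathcal N,\quad\|n+t\|\le\Delta .$$

Only a possibly nonlinear approximation $\mathcal W$ of $W$ is available. The algorithm works with

$$\tilde q(t)=\langle b,t\rangle+\tfrac12\langle t,Ht\rangle,\qquad b=\mathcal W(g).$$

The following is [5, Algorithm 4.5] without an iteration cap. Its output is denoted by $\tilde t$.

**Algorithm 2.1.** Set $t_0=0$ and $r_0=z_0=b$. For $j=0,1,\dots$:

- (a) If $\|z_j\|\le\tau\|b\|$, return $t_j$.
- (b) Set $p_j=-z_j+\sum_{l<j}\frac{\langle z_j,Hp_l\rangle}{\langle p_l,Hp_l\rangle}p_l$.
- (c) If $\langle r_j,p_j\rangle=0$ and $\langle p_j,Hp_j\rangle\ge0$, return $t_j$.
- (d) If $\langle p_j,Hp_j\rangle\le0$, return $t_j+s_j$, where $s_j$ is a multiple of $p_j$ with $\langle r_j,s_j\rangle\le0$ and $\|n+t_j+s_j\|=\Delta$.
- (e) Set $s_j=-\frac{\langle r_j,p_j\rangle}{\langle p_j,Hp_j\rangle}p_j$. If $\|n+t_j+s_j\|\ge\Delta$, shorten $s_j$ to reach the boundary and return $t_j+s_j$.
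- (f) Set $t_{j+1}=t_j+s_j$, $r_{j+1}=b+Ht_{j+1}$, and $z_{j+1}=\mathcal W(r_{j+1})$.

An iteration is *completed* if it reaches (f). Put $V_j=\mathrm{span}\{z_0,\dots,z_{j-1}\}$. The directions $p_j$ are mutually $H$-conjugate, and $r_j\perp V_j$ [5, Lemmas 4.7 and 4.8]. Hence $\langle r_j,p_j\rangle=-\langle r_j,z_j\rangle$, and $t_j$ minimizes $\tilde q$ over $V_j$. With $\varphi_l=-\langle r_l,s_l\rangle\ge0$, we also have

$$\langle r_j,s_l\rangle=\begin{cases}-\varphi_l,&j\le l,\\0,&j>l,\end{cases}\qquad\langle s_l,Hs_l\rangle\le\varphi_l .\tag{2.1}$$

The last relation is an equality for completed iterations.

We call the projections *$\xi$-accurate* if

$$\|b-Wg\|\le\xi\|b\|,\qquad\|z_j-Wr_j\|\le\xi\|z_j\|\quad(j\ge1).\tag{2.2}$$

The second inequality then holds for $j=0$ as well, because $b-Wb=(I-W)(b-Wg)$.

In [5], the vector $z=\mathcal W(r)$ is obtained from the augmented system

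$$z+c_x^*y=r+e^{(1)},\qquad c_xz=e^{(2)}.$$

For $j\ge1$ the solver stops when

$$\|e^{(1)}\|+\|e^{(2)}\|\le\xi^{proj}\min\{\|z\|,\|r\|\}.\tag{2.3}$$

A stronger test with parameter $\xi^{pg}$ is used for $b$. Since $z-Wr=We^{(1)}+c_x^*(c_xc_x^*)^{-1}e^{(2)}$, these tests imply (2.2) with

$$\xi=\max\{1,\|(c_xc_x^*)^{-1}\|^{1/2}\}\,\max\{\xi^{pg},\xi^{proj}\}.$$

The optional *monitor* of [5, Remark B.2] uses the matrix

$$\widehat S_j=\Big(\frac{\langle z_k,\bar r_l\rangle}{\|z_k\|\,\|z_l\|}\Big)_{k,l=0}^{j}-I,\qquad\bar r_0=g,\quad\bar r_l=r_l\ \ (l\ge1).$$

At level $\vartheta$, it returns $t_j$ between steps (a) and (b) if $j\ge1$ and $\|\widehat S_j\|_2>\vartheta$.

The SQP method predicts the decrease $-\tilde q(\tilde t)$, but it takes an approximation of $W\tilde t$ as its tangential step. We therefore call the step *reliable* if

$$|q(W\tilde t)-\tilde q(\tilde t)|\le\tfrac12|\tilde q(\tilde t)|,$$

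and we say that it *fails* if $q(W\tilde t)>0$. In every case $\tilde q(\tilde t)<0$, since the first step decreases $\tilde q$ and later steps do not increase it.

Throughout, $\kappa\ge2$ and $0<\tau\le1/4$. The classes (P$i$) and the numbers $\xi_i\le\bar\xi_i$ are those of Table 1. The letter $C$ denotes absolute constants.

## 3. Tolerances that guarantee a reliable step

In this section we scale the problem so that $\|H\|=\|b\|=1$, and we assume (2.2) with $\xi\le1/2$.

### 3.1. Near orthogonality of the projected residuals

Suppose that iteration $m-1$ reaches step (b). For $0\le j,l<m$ define

$$\hat z_j=\frac{z_j}{\|z_j\|},\quad\hat r_j=\frac{r_j}{\|z_j\|},\quad G_{jl}=\langle\hat z_j,\hat z_l\rangle,\quad M_{jl}=\langle\hat r_j,\hat z_l\rangle,\quad\omega_j=\xi(1+\|\hat r_j\|).$$

We call $m$ *regular* if $\|G-I\|_2\le3/4$ and $\|M-I\|_2\le1/2$.

**Lemma 3.1.** *Each of the following conditions implies that $m$ is regular.*

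1. $m\sum_{j<m}\omega_j^2\le10^{-3}$.
2. *The monitor is used at a level $\vartheta\le1/4$, and $\sum_{j<m}(m-j)\omega_j^2\le10^{-3}$.*

*Proof.* Put $Q=M-G$ and $d_j=\hat z_j-W\hat r_j$, so that $\|d_j\|\le\xi$. Then

$$Q_{jl}=\langle(I-W)\hat r_j,d_l\rangle-\langle d_j,\hat z_l\rangle,\qquad|Q_{jl}|\le\omega_j .$$

The matrix $M$ is upper triangular, and $G$ is symmetric with unit diagonal. Therefore

$$M_{jj}=1+Q_{jj},\qquad G_{jl}=-Q_{lj},\qquad M_{jl}=Q_{jl}-Q_{lj}\quad(j<l).\tag{3.1}$$

Thus $G-I$ and $M-I$ have Frobenius norm at most $\sqrt2\,\|Q\|_F$. This proves the first claim.

For the second, let $\varepsilon^2=\sum_j(m-j)\omega_j^2$, so that $\varepsilon<1/24$. The upper triangular part $U$ of $Q$, including the diagonal, satisfies $\|U\|_F\le\varepsilon$. The block of $M-I$ with indices $\ge1$ is the transpose of a block of $\widehat S_{m-1}$. The first row of $M-I$ has norm at most $2\varepsilon$ by (3.1), and the rest of its first column is zero. Hence $\|M-I\|_2\le1/4+2\varepsilon$. Finally, $M-I-U$ is the strictly upper triangular part of $G$, so $\|G-I\|_2\le1/2+6\varepsilon\le3/4$. ∎

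**Lemma 3.2.** *If $m$ is regular, then $\langle r_j,z_j\rangle\ge\frac12\|z_j\|^2$ for $j<m$, and every $t\in V_m$ satisfies*

$$\|(I-W)t\|\le2\xi\sqrt m\,\|t\|,\tag{3.2}$$

$$\tfrac19\|t\|^2\le\sum_{j<m}\frac{\langle r_j,t\rangle^2}{\|z_j\|^2}\le9\|t\|^2.\tag{3.3}$$

*Proof.* The first claim is $M_{jj}\ge1/2$. Write $t=\sum_j\alpha_j\hat z_j$. Then $\frac14\|\alpha\|_2^2\le\|t\|^2\le\frac74\|\alpha\|_2^2$ and $\|(I-W)t\|\le\xi\|\alpha\|_1$, which gives (3.2). The sum in (3.3) equals $\|M\alpha\|_2^2$, and this lies between $\frac14\|\alpha\|_2^2$ and $\frac94\|\alpha\|_2^2$. ∎

### 3.2. The length of a regular run

Let $S_k=\sum_{j<k}\|z_j\|^{-2}$. Note that $S_1=1$ and $\sum_{j<m}(m-j)\|z_j\|^{-2}=\sum_{k\le m}S_k$.

**Lemma 3.3.** *Let $m$ be regular, and let iterations $0,\dots,m-1$ be completed.*

1. *If $\|t_m\|\le4\kappa$, then $m\le C(\kappa/\tau)^{2/3}$ and $S_m\le m\tau^{-2}$.*
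2. *If $\langle t,Ht\rangle\ge\|t\|^2/(2\kappa)$ on $V_m$, then*

$$m\le C\sqrt\kappa\,\Lambda,\qquad S_m\le C\sqrt\kappa\,\tau^{-2},\qquad\sum_{k\le m}S_k\le C\kappa\tau^{-2}.$$

*Proof.* By step (b) and conjugacy, $\langle p_j,Hp_j\rangle\le\langle z_j,Hz_j\rangle\le\|z_j\|^2$. Lemma 3.2 therefore gives

$$\varphi_j=\frac{\langle r_j,z_j\rangle^2}{\langle p_j,Hp_j\rangle}\ge\frac{\|z_j\|^2}4>\frac{\tau^2}4\qquad(j<m).\tag{3.4}$$

Put $F_k=\sum_{j=k}^{m-1}\varphi_j$. By (2.1),

$$\langle r_j,t_m-t_k\rangle=-F_{\max\{j,k\}},\qquad\langle t_m-t_k,H(t_m-t_k)\rangle=F_k .$$

i. Applying (3.3) to $t_m$ gives $\sum_jF_j^2/\|z_j\|^2\le144\kappa^2$. For $1\le k<m$, (3.4) gives

$$\sum_{j<k}\frac{\|z_j\|^2}{F_j^2}\le4\sum_{j<k}\frac{F_j-F_{j+1}}{F_jF_{j+1}}\le\frac4{F_k}\le\frac{16}{(m-k)\tau^2}.$$

By the Cauchy–Schwarz inequality, $k^2(m-k)\le2304(\kappa/\tau)^2$. Taking $k=\lfloor m/2\rfloor$ bounds $m$. The bound on $S_m$ follows from $\|z_j\|>\tau$.

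ii. Applying (3.3) to $t_m-t_k$ gives $F_k^2S_k\le18\kappa F_k$, that is, $F_kS_k\le18\kappa$. Let $d=\lceil15\sqrt\kappa\rceil$ and $1\le k\le m-d$. By (3.4) and the Cauchy–Schwarz inequality,

$$F_k\ge\frac{d\tau^2}4,\qquad F_k\ge\frac{d^2}{4(S_{k+d}-S_k)}.$$

Consequently $S_k\le d\tau^{-2}$ and $S_{k+d}\ge4S_k$. The first inequality gives $S_m\le2d\tau^{-2}$, which is also true if $m\le d$. The second gives $4^{\lfloor(m-1)/d\rfloor}\le S_m$ and $\sum_{k\le m}S_k\le\frac43dS_m$. ∎

### 3.3. Reliability of the step

Define

$$\gamma_1=\gamma_2=\kappa,\quad\gamma_3=\sqrt\kappa,\qquad m_1=(\kappa/\tau)^{2/3},\quad m_2=m_3=\sqrt\kappa\,\Lambda,$$

$$\Sigma_1=m_1\tau^{-2},\qquad\Sigma_2=\Sigma_3=\sqrt\kappa\,\tau^{-2}.$$

Then $\xi_i=1/(\gamma_i\sqrt{m_i\Sigma_i})$ for all $i$, and $\bar\xi_i=\tau/(\gamma_i\sqrt\kappa)$ for $i=2,3$.

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Let the subproblem belong to (P$i$), and let the projections be $\xi$-accurate. Suppose that either*

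- *(I) $\xi\le c\,\xi_i$, with or without a monitor, or*
- *(II) $\xi\le c\,\bar\xi_i$, and the monitor is used at a level $\vartheta\le1/4$.*

*Then Algorithm 2.1 uses at most $Cm_i$ directions, and its step is reliable. For $i=2,3$ it encounters no nonpositive curvature. In case (I) with $i=1,2$, termination in step (a) implies*

$$\|W(g+HW\tilde t)\|\le2\tau\|Wg\|.$$

*Proof.* Write $\gamma=\gamma_i$. For $i=1$, case (II) is contained in case (I).

i. *Regularity.* We show by induction that, whenever iteration $m-1$ reaches step (b),

$$m\le C_0m_i,\quad S_m\le C_0\Sigma_i,\quad\max_{j<m}\|r_j\|\le5\gamma,\quad\text{and, if }i\ge2,\quad\sum_{k\le m}S_k\le C_0\kappa\tau^{-2}.\tag{3.5}$$

The constant $C_0\ge1$ depends only on the constants in Lemma 3.3, and $c$ is chosen afterwards. The case $m=1$ is clear.

Assume (3.5). Since $\|z_j\|\le2\|r_j\|$, we have $\omega_j\le15\gamma\xi/\|z_j\|$. In case (I) this gives $m\sum_j\omega_j^2\le225C_0^2c^2$. In case (II) with $i\ge2$ it gives $\sum_j(m-j)\omega_j^2\le225C_0c^2$. For small $c$, Lemma 3.1 shows that $m$ is regular. In particular, $\langle r_{m-1},p_{m-1}\rangle\ne0$, so step (c) does not terminate the run.

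Put $\lambda=2\xi\sqrt m$. The definitions and the inequality $\Lambda\le\sqrt{\kappa/\tau}$ give $\gamma\bar\xi_i\sqrt{m_i}\le1$ and $\bar\xi_i\sqrt{\Sigma_i}\le1$. Hence, for small $c$,

$$\gamma\lambda\le2\sqrt{C_0}\,c\le\tfrac18,\qquad\xi\sqrt{S_m}\le\sqrt{C_0}\,c.\tag{3.6}$$

Let $t\in V_m$ be a unit vector. By (3.2),

$$\langle t,Ht\rangle\ge\frac{1-\lambda^2}{\kappa}-2\lambda\quad(i=2),\qquad\langle t,Ht\rangle^{1/2}\ge\Big(\frac{1-\lambda^2}\kappa\Big)^{1/2}-\lambda\quad(i=3).$$

The second estimate is the triangle inequality for the $H$-seminorm. With (3.6) we obtain

$$\langle t,Ht\rangle\ge\|t\|^2/(2\kappa)\quad\text{on }V_m\qquad(i=2,3).\tag{3.7}$$

This excludes nonpositive curvature.

Every iterate or output $t\in V_m$ satisfies

$$\|t\|\le4\kappa,\qquad\|Ht\|\le4\gamma.\tag{3.8}$$

For $i=1$ this follows from $\|t\|\le2\Delta\le2\kappa(1+\xi)$. For $i=2,3$, the inequality $\tilde q(t)\le0$ gives $\langle t,Ht\rangle\le2\|t\|$, and (3.7) applies. For $i=3$ we also use $\|Ht\|^2\le\langle t,Ht\rangle\le8\kappa$.

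Now suppose that iteration $m$ reaches step (b). Then $\|r_m\|\le5\gamma$ by (3.8). Lemma 3.3 applies to $m$, and $S_{m+1}\le S_m+\tau^{-2}$. The constants in that lemma do not involve $C_0$, so (3.5) holds for $m+1$ if $C_0$ was chosen large enough.

ii. *Reliability.* Let $m$ be the number of directions used, so that $\tilde t=\sum_{j<m}s_j$. Put $F=\sum_{j<m}\varphi_j=-\langle b,\tilde t\rangle$. By (2.1), $\langle\tilde t,H\tilde t\rangle\le F$ and $|\langle r_j,\tilde t\rangle|\le F$ for $j<m$. Together with (3.3), this gives

$$-\tilde q(\tilde t)\ge F/2,\qquad\|\tilde t\|\le3\sqrt{S_m}\,F.$$

With $y=(I-W)\tilde t$, we have $\|y\|\le\lambda\|\tilde t\|$ and

$$q(W\tilde t)-\tilde q(\tilde t)=\langle Wg-b,\tilde t\rangle-\langle y,H\tilde t\rangle+\tfrac12\langle y,Hy\rangle .$$

The first term is at most $3\xi\sqrt{S_m}\,F$ in absolute value. The other two together are bounded as follows.

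- For $i=1$, by $2\lambda\|\tilde t\|^2\le24\kappa\lambda\sqrt{S_m}\,F\le48C_0cF$, using (3.8).
- For $i=2$, by $2\lambda\|\tilde t\|^2\le4\gamma\lambda F$, using (3.7).
- For $i=3$, by $2\gamma\lambda F$, using $\|y\|^2\le2\gamma^2\lambda^2F$ and $\|H\tilde t\|^2\le F$.

By (3.6), the total is at most $F/4$ for small $c$.

iii. *The final residual.* If step (a) returns $\tilde t=t_m$, then

$$\|W(g+HW\tilde t)\|=\|Wr_m+W(g-b)-WHy\|\le(1+\xi)\tau+\xi+4\kappa\lambda .$$

In case (I) with $i=1,2$, we have $\xi\le c\tau$ and $\kappa\lambda\le2\sqrt{C_0}\,c\,\Sigma_i^{-1/2}\le2\sqrt{C_0}\,c\tau$. Since $\|Wg\|\ge1-\xi$, the claim follows for small $c$. ∎

## 4. Tolerances that permit failure

**Theorem 4.1.** *There are absolute constants $\kappa_0$ and $C$ such that the following holds for $\kappa\ge\kappa_0$, $0<\tau\le1/4$, and $i\in\{1,2,3\}$.*

1. *There are a subproblem in (P$i$) and projections satisfying (2.2) and (2.3) with $\xi=\xi^{proj}=C\xi_i$ for which the step of the unmonitored algorithm fails.*
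2. *With $\xi=\xi^{proj}=C\bar\xi_i$, failure occurs for a fixed linear map $\mathcal W=W+\delta(I-W)$, $\delta>0$, and all matrices $\widehat S_j$ have norm at most $1/15$. In particular, a monitor at level $1/4$ or $1/2$ does not intervene.*

*The examples are finite dimensional, have one constraint, and compute $b$ exactly. For $i=1,2$, the algorithm reports negative curvature although $H$ is positive definite on $\mathcal N$. For $i=3$, $H$ is positive definite with condition number at most $\kappa$.*

We prove the second assertion in this section. Since $\xi_1=\bar\xi_1$, it contains the first assertion for $i=1$. The remaining cases are proved in Appendix A.

### 4.1. Runs that exhaust the space

All examples have the following form. Let $\mathcal X=\mathbb R^{m+1}$, let $w$ and $e_0$ be orthonormal, and let $c_x=w^T$, $g=b=-e_0$, and $n=0$. For $t=x+yw$ with $x\in\mathcal N$ and $x_0=\langle e_0,x\rangle$, let

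$$\langle t,Ht\rangle=\langle x,Ax\rangle-2\beta x_0y+\chi y^2.\tag{4.1}$$

Here $0\prec A\preceq5I$ on $\mathcal N$, $0<\beta\le1$, and $\chi\in\{0,1\}$. Thus $\|H\|\le6$. Put

$$h=\langle e_0,A^{-1}e_0\rangle=\max_{0\ne x\in\mathcal N}\frac{x_0^2}{\langle x,Ax\rangle}.$$

Our projections will satisfy

$$Wz_j=Wr_j,\qquad|\langle w,z_j\rangle|\le\xi\|Wr_j\|.\tag{4.2}$$

With the multiplier $\langle w,r_j-z_j\rangle$, the residual of the augmented system is $(0,\langle w,z_j\rangle)$. Hence (4.2) implies both (2.2) and (2.3) with $\xi^{proj}=\xi$.

**Lemma 4.2.** *Suppose that, for $\Delta=\infty$, iterations $0,\dots,m-1$ are completed, iteration $m$ reaches step (b), and $\langle r_m,z_m\rangle\ne0$.*

1. *If $\chi=0$, then $\langle p_m,Hp_m\rangle<0$, and the step fails for all sufficiently large $\Delta$.*
2. *If $\chi=1$ and $\beta^2h\le0.7$, then $H\succeq\frac17\,\mathrm{diag}(A,1)$. For $\Delta>2/\lambda_{\min}(H)$, the algorithm returns $\tilde t=H^{-1}e_0$. With $\Gamma=1/(1-\beta^2h)$,*

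$$W\tilde t=\Gamma A^{-1}e_0,\qquad\tilde q(\tilde t)=-\tfrac12\Gamma h,\qquad q(W\tilde t)=\tfrac12\Gamma(\Gamma-2)h,\tag{4.3}$$

*and $\|\tilde t\|\le\sqrt2\,\|W\tilde t\|$.*

*Proof.* Since $r_m\perp V_m$, we have $z_m\notin V_m$. Thus $p_0,\dots,p_m$ is an $H$-conjugate basis of $\mathcal X$, and its first $m$ vectors have positive curvature.

i. If $\chi=0$, then $H$ is indefinite, so $p_m$ has negative curvature. Since $\langle w,Hw\rangle=0$, it follows that $Wp_m\ne0$. As $A\succ0$, we obtain $q(W\tilde t)\to\infty$ as $\Delta\to\infty$.

ii. We have $2\beta|x_0y|\le\sqrt{0.7}\,(\langle x,Ax\rangle+y^2)$, which gives the lower bound on $H$. Points with $\tilde q\le0$ have norm at most $2/\lambda_{\min}(H)$, so the trust region is inactive. Hence $t_{m+1}$ minimizes $\tilde q$ over $\mathcal X$, and $r_{m+1}=z_{m+1}=0$. The equation $H\tilde t=e_0$ reads $y=\beta x_0$ and $Ax=(1+\beta y)e_0$. The remaining claims follow. ∎

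### 4.2. A regularized projection

Let $0<a\le1/256$ and $\epsilon=4\tau a\le a$. Choose an integer $m\ge16$ and numbers $\mu$ and $\delta$ such that

$$\epsilon^2m\le a/6,\qquad\epsilon^2m^3\le1,\qquad0\le\mu\le m^{-2},\qquad0<\delta<1.\tag{4.4}$$

Let $e_0,\dots,e_m$ be the standard basis, and let $w=m^{-1/2}(e_1+\dots+e_m)$. Define a tridiagonal matrix $J$ by

$$\langle v,Jv\rangle=av_0^2-2\epsilon v_0v_1+D(v)+\mu\sum_{l=1}^mv_l^2,\qquad D(v)=\sum_{l=1}^{m-1}(v_{l+1}-v_l)^2 .$$

We set

$$\mathcal W=P=W+\delta ww^T,\qquad H=P^{-1/2}JP^{-1/2}.$$

The map $P$ arises when the zero block of the augmented system is replaced by $-\delta/(1-\delta)$.

We have $\|J\|\le5$ and $Jw=\mu w-\epsilon m^{-1/2}e_0$. Therefore $H$ has the form (4.1), with $A=WJ|_{\mathcal N}$ and

$$\beta=\epsilon/\sqrt{m\delta},\qquad\chi=\mu/\delta .$$

The choices of $\mu$ and $\delta$ below will give $\beta\le1$ and $\chi\in\{0,1\}$.

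**Lemma 4.3.** *Under (4.4), $A\succeq\frac12\min\{a,m^{-2}\}I$ and $1/a\le h\le2/a$. The run satisfies the hypothesis of Lemma 4.2. Moreover, (4.2) holds with*

$$\xi=\sqrt{\delta/(m-1)},\qquad\text{and}\qquad\|\widehat S_j\|_2\le1/(m-1)\quad(j\le m).$$

*Proof.* If $v\in\mathcal N$ or $v_m=0$, then zero lies in the convex hull of $v_1,\dots,v_m$. Hence $v_l^2\le mD(v)$ for $l\ge1$, and (4.4) gives

$$\langle v,Jv\rangle\ge\tfrac12\big(av_0^2+D(v)\big)\ge\tfrac12\min\{a,m^{-2}\}\|v\|^2 .$$

Together with $\langle e_0,Ae_0\rangle=a$, this proves the bounds on $A$ and $h$. It also shows that the leading principal submatrices of $J$ of order at most $m$ are positive definite. Their off-diagonal entries are nonpositive, so their inverses are entrywise nonnegative.

The substitution $t=P^{1/2}v$ turns the recurrences of Algorithm 2.1 into the CG method for $Jv=e_0$. For $1\le j\le m$, the iterate $v^{(j)}$ solves the leading system of order $j$. Thus

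$$P^{1/2}r_j=Jv^{(j)}-e_0=-\pi_je_j,\qquad z_j=-\pi_jP^{1/2}e_j,\qquad\pi_j\ge0 .$$

Let $u$, with $u_0=1$, solve rows $0,\dots,m-1$ of $Ju=0$. Then $\langle u,Jv^{(j)}\rangle=0$, so $\pi_ju_j=1$ and $u_j>0$. These rows give

$$u_1=\frac1{4\tau},\qquad u_{j+1}-u_j=\mu\sum_{l=1}^ju_l-\epsilon\quad(1\le j<m).$$

By induction, $u_j\le(1+\mu j(j-1))u_1\le2u_1$. Hence $\pi_j\ge2\tau$, and

$$\|Wz_j\|=\pi_j\sqrt{1-1/m}>\tau,\qquad|\langle w,z_j\rangle|=\pi_j\sqrt{\delta/m}.$$

So step (a) does not stop the run, and (4.2) holds as stated. Finally, $\langle z_j,r_l\rangle=0$ for $j\ne l$, and $\langle z_j,r_j\rangle=\pi_j^2>0$. Thus $\widehat S_m$ is diagonal. Its first entry is zero, and the others are $\pi_j^2/\|z_j\|^2-1\in[0,1/(m-1)]$. ∎

*Proof of the second assertion of Theorem 4.1.* The parameter choices below satisfy (4.4) whenever $a\le1/256$, which holds for large $\kappa$.

i. *The classes (P1) and (P2).* Take $\mu=0$, $\delta=\epsilon^2/m$, and $\Delta=7/a$. Then $\beta=1$, $\chi=0$, and $\xi\le2\epsilon/m$.

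For $1\le j\le m$, the nonzero entries of $v^{(j)}$ are

$$v_0=\frac1{a-(j-1)\epsilon^2}\le\frac2a,\qquad v_l=(j-l)\epsilon v_0\quad(1\le l<j).$$

Hence $\|t_j\|\le(2/a)\sqrt{1+\epsilon^2m^3}<\Delta$. By Lemma 4.2, iteration $m$ finds negative curvature and moves to the boundary.

By conjugacy, $JP^{-1/2}p_m$ is a multiple of $e_m$. Therefore $v=P^{-1/2}\tilde t$ satisfies rows $0,\dots,m-1$ of $Jv=e_0$. These give $v_l=(av_0-1)/\epsilon-(l-1)\epsilon v_0$ for $l\ge1$. It follows that

$$W\tilde t=v_0d,\qquad d=e_0+\epsilon\sum_{l=1}^m\Big(\frac{m+1}2-l\Big)e_l,\qquad\langle w,\tilde t\rangle=\Big(a-\frac{(m-1)\epsilon^2}2\Big)v_0-1 .$$

Here $\|d\|^2\le13/12$ and $\langle d,Ad\rangle=a$. Thus $7/a=\|\tilde t\|\le2|v_0|+1$, so $|v_0|\ge3/a$ and

$$q(W\tilde t)=-v_0+\tfrac12av_0^2>0 .$$

For (P1), choose $a=42/\kappa$ and $m=\lfloor\epsilon^{-2/3}\rfloor$. Then $\|H\|\Delta\le\kappa$ and $\xi\le4\epsilon^{5/3}\le C\bar\xi_1$.

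For (P2), choose $a=12/\kappa$ and $m=\lfloor a^{-1/2}\rfloor$. Then $A\succeq(6/\kappa)I$ and $\xi\le16\tau a^{3/2}\le C\bar\xi_2$.

ii. *The class (P3).* Take $a=84/\kappa$, $m=\lfloor a^{-1/2}\rfloor$, and $\delta=\mu$. Then $\chi=1$ and $\beta^2h=\epsilon^2h/(m\mu)$. This quantity is continuous in $\mu$. It is at least $1$ for $\mu=\epsilon^2/(am)$, and at most $1/3$ for $\mu=6\epsilon^2/(am)\le m^{-2}$. Hence, for every $\Gamma\in[3/2,3]$, some $\mu$ between these values gives

$$\beta^2h=1-1/\Gamma.\tag{4.5}$$

For this $\mu$ we have $\beta^2\le a$ and $H\succeq(a/14)I=(6/\kappa)I$. Moreover,

$$\xi=\sqrt{\mu/(m-1)}\le12\tau\sqrt a/m\le C\tau/\kappa.\tag{4.6}$$

With $\Gamma=3$ and large $\Delta$, the step fails by (4.3). ∎

*Remark 4.4.* In these examples $r_0,\dots,r_m$ span $\mathcal X$, so the linear representation $\widetilde W$ constructed in [5] equals $P$. With $\xi$ as in Lemma 4.3, $\|\widetilde W-W\|=(m-1)\xi^2$. The bound in [5, Theorem B.1] is of order $m\xi$. Improving its dependence on the iteration count would therefore not exclude these failures.

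## 5. Slow convergence of the SQP iteration

The acceptance test of the SQP method protects it against a step that increases the merit function. We now tune the last example so that every step is accepted but makes almost no progress.

We consider [5, Algorithm 3.3] with the step computation of [5, Algorithm 4.18], exact Hessians, least-squares multipliers, and no cap on STCG iterations. The method accepts a step if the ratio of actual to predicted reduction is at least $\eta_1$, and it does not reduce the radius after acceptance. Its safeguards on the tangential step $t$ bound the effect of $c_xt$ on the predicted reduction and require $\|\tilde t\|\le\xi_4\|n+t\|$, where $\xi_4>\sqrt2$.

**Theorem 5.1.** *Let $\kappa\ge\kappa_0$, $0<\tau\le1/4$, $0<\eta_1\le1/2$, and $\xi^{proj}\ge C\tau/\kappa$, and let the initial radius $\Delta_0$ be given. There are a problem*

$$\min\ \tfrac12\langle x,Hx\rangle\quad\text{s.t.}\quad\langle w,x\rangle=0,$$

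*with $H$ positive definite and of condition number at most $\kappa$, a feasible point $x^0\ne0$, and $\delta>0$ with the following property. Let STCG use $\mathcal W=W+\delta(I-W)$, and let all other linear systems be solved exactly. Then all linear solver stopping conditions hold, neither the safeguards nor the monitor at level $1/2$ intervene, every step is accepted, and*

$$x^{k+1}=-(1-\eta_1)\,x^k$$

*in every iteration. With exact projections, the iterates from the same starting point satisfy $\|WHx^{k+1}\|\le\tau\|WHx^k\|$.*

*Proof.* Use the example (4.5) with $\Gamma=2-\eta_1$. Let $x^0=-\theta_0A^{-1}e_0$, where $0<\theta_0<\Delta_0\lambda_{\min}(H)/2$.

Suppose that $x^k=-\theta A^{-1}e_0$ with $0<|\theta|\le\theta_0$, and that $\Delta_k\ge\Delta_0$. The point is feasible, so $n=0$. The least-squares multiplier gives $g=WHx^k=-\theta e_0$. By homogeneity and Lemmas 4.2 and 4.3, the stopping conditions hold, the monitor does not intervene, and STCG returns $\tilde t=\theta H^{-1}e_0$.

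The tangential step is $t=W\tilde t=-\Gamma x^k$. It satisfies $c_xt=0$ and $\|\tilde t\|\le\sqrt2\,\|t\|$, so both safeguards pass. All constraint terms in the merit function and in the predicted reduction vanish. By (4.3), the acceptance ratio is

$$\frac{q(W\tilde t)}{\tilde q(\tilde t)}=2-\Gamma=\eta_1 .$$

The step is accepted, and $x^{k+1}=(1-\Gamma)x^k$. This completes the induction.

With exact projections, actual and predicted reduction agree. Inductively, all STCG iterates have norm at most $2\|WHx^k\|/\lambda_{\min}(H)<\Delta_0$. Thus STCG terminates in step (a), which gives the stated contraction. ∎

*Remark 5.2.* The experiments in [5] use $\tau=10^{-2}$ and $\eta_1=10^{-8}$, and $\xi^{proj}=10^{-3}$ is among the tolerances recommended there. By (4.6), the choice $a=1/256$, $m=16$ meets this tolerance. The resulting problem has $17$ variables and condition number at most $21504$. The method needs more than $2\cdot10^8$ SQP iterations to reduce the projected gradient by a factor of $10$. With exact projections, each iteration reduces it by a factor of at least $100$. This is consistent with the global convergence theorem of [5], which asserts no rate.

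## 6. Conclusion

For three classes of subproblems, we have found the order of the projection accuracy that the inexact STCG method of [5] needs in the worst case. In each class it depends on both the STCG tolerance and $\kappa$. The orthogonality monitor gains at most a factor of order $\sqrt{\log(\kappa/\tau)}$, because a symmetric projection error leaves the off-diagonal entries it measures unchanged.

The constants have not been optimized, and the examples say nothing about how often failure occurs in applications. Two questions remain open. One is the exact order of the threshold in (P2) and (P3) at monitor level $1/2$, which we have determined up to the factor $\sqrt\Lambda$. The other is the threshold when the iteration is combined with the residual update of [4].

## Appendix A. Examples that attain the logarithmic factor

We prove the first assertion of Theorem 4.1 for $i=2,3$. Small errors are committed during the first $K\asymp\sqrt\kappa\,\Lambda$ iterations. All later projections are exact, and the iteration itself amplifies the accumulated error. Throughout, $\kappa$ is sufficiently large.

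i. *The Hessian.* Let

$$N=\Big\lfloor\sqrt{\kappa/(84\cdot10^5)}\Big\rfloor,\qquad a=10^{-5}N^{-2},\qquad\varrho=1+1/N .$$

Then $84/\kappa\le a\le C/\kappa$. For finitely supported sequences $x=(x_0,x_1,\dots)$ put

$$\|x\|_A^2=a\big(x_0-\sqrt N\,x_1\big)^2+\sum_{l\ge1}(\varrho x_l-x_{l+1})^2 .$$

The matrix of this form is tridiagonal and has norm at most $5$. It annihilates the sequence

$$u_0=1,\qquad u_l=N^{-1/2}\varrho^{\,l-1}\quad(l\ge1).$$

Let $A_j$ be its leading submatrix of order $j$, and let $h_j=\langle e_0,A_j^{-1}e_0\rangle$. We have

$$\sum_{l\ge1}x_l^2\le N^2\|x\|_A^2,\qquad x_0^2\le\Big(\frac1a+\frac{N^2}2\Big)\|x\|_A^2.\tag{A.1}$$

The first bound is the triangle inequality. The second is the Cauchy–Schwarz inequality applied to

$$x_0=\big(x_0-\sqrt N\,x_1\big)+\sqrt N\sum_{l\ge1}\varrho^{-l}(\varrho x_l-x_{l+1}).$$

Hence $A_j\succeq(a/2)I$ and $1\le ah_j\le1+10^{-5}$.

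We use (4.1) with $\mathcal N=\mathrm{span}\{e_0,\dots,e_{m-1}\}$ and $A=A_m$, where $m$ is chosen in part iii. For (P2) take $(\beta,\chi)=(1,0)$. For (P3) take $(\beta,\chi)=(\sqrt{2a/3},1)$. In both cases $\chi'=a\chi/\beta^2\le3/2$.

ii. *Minimizers over tilted subspaces.* Let $1\le j\le m$, and let $f^{(j)}=(f_0,\dots,f_{j-1})$ satisfy $f_0=0$ and $\|f^{(j)}\|\le4$. Define

$$T_j=\big\{x+(a/\beta)\langle f^{(j)},x\rangle w:\ x\in\mathrm{span}\{e_0,\dots,e_{j-1}\}\big\},$$

$$\Phi_j=\|f^{(j)}\|^2,\qquad\Psi_j=\langle u,f^{(j)}\rangle .$$

We claim that $H$ is positive definite on $T_j$, and that the residual $r_j$ of the minimizer of $\tilde q$ over $T_j$ satisfies

$$\langle w,r_j\rangle=-\frac\beta a\sigma_j,\qquad Wr_j=\begin{cases}\sigma_j(f^{(j)}-\zeta_je_j),&j<m,\\ \sigma_mf^{(m)},&j=m,\end{cases}\qquad\zeta_j=\frac{\lambda_j+\Psi_j}{u_j}.\tag{A.2}$$

Here $\sigma_j\in[3/4,5/4]$ and $\lambda_j\in[1/2,2]$ do not depend on $m$.

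To prove this, put $\varsigma=4N\sqrt{2a}<0.02$. For $t=x+yw\in T_j$, (A.1) gives

$$|\beta y|\le4aN\|x\|_A,\qquad|x_0|\le\sqrt{2/a}\,\|x\|_A .$$

Thus $\langle t,Ht\rangle\ge(1-2\varsigma)\|x\|_A^2\ge\frac12\|x\|_A^2$. The minimizer satisfies $\langle t,Ht\rangle=x_0$, so $\|x\|_A\le2\sqrt{2/a}$ and $|\beta y|\le2\varsigma$.

Set $\theta=1+\beta y$ and $\sigma_j=ax_0-\chi'\beta y$. Then $r_j=Ax-\theta e_0-(\beta/a)\sigma_jw$, and $r_j\perp T_j$ reads

$$A_jx=\theta e_0+\sigma_jf^{(j)}.$$

By (A.1), $a|\langle A_j^{-1}e_0,f^{(j)}\rangle|\le4aN\sqrt{h_j}\le\varsigma$. Therefore

$$|\theta-1|\le2\varsigma,\qquad|\sigma_j-\theta ah_j|\le\varsigma|\sigma_j|+3\varsigma .$$

This gives the stated ranges for $\sigma_j$ and $\lambda_j=\theta/\sigma_j$. For $j<m$, the vector $Ax-A_jx$ is a multiple of $e_j$, and the identity $\langle u,Ax\rangle=0$ shows that it equals $-\sigma_j\zeta_je_j$. This proves (A.2).

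iii. *Choice of the tilt.* Let

$$\nu=\Big\lfloor\tfrac12\log(\sqrt N/\tau)\Big\rfloor,\qquad K=\nu N,\qquad\bar f=\frac{6\tau}{N\sqrt\nu}.$$

For large $\kappa$ we have $\nu\ge3$ and $\nu\ge\Lambda/C$. Since $\varrho^K\le e^\nu$ and $6\sqrt\nu\le e^\nu$,

$$6\tau u_{K+1}\le K\bar fu_{K+1}\le e^{2\nu}\tau/\sqrt N\le1.\tag{A.3}$$

Define recursively

$$f_j=\bar f\quad(1\le j\le K),\qquad f_j=\Phi_j/\zeta_j\quad(j>K),$$

and let $m$ be the first index with $\Phi_m\ge1/4$. Put $\bar\Phi=\Phi_{K+1}=36\tau^2/N<1/4$. By (A.3), $\Psi_{K+1}\le1$.

For $K<j<m$ and any $\lambda>0$, the quotient

$$\frac{\Phi_{j+1}}{\lambda+\Psi_{j+1}}=\frac{\Phi_j+f_j^2}{\lambda+\Psi_j+f_ju_j}$$

lies between $\Phi_j/(\lambda+\Psi_j)$ and $f_j/u_j=\Phi_j/(\lambda_j+\Psi_j)$. Hence $\Phi_j/(2+\Psi_j)$ is nondecreasing and $\Phi_j/(\frac12+\Psi_j)$ is nonincreasing for $j>K$. It follows that

$$\bar\Phi/3\le f_j/u_j\le2\bar\Phi\qquad(K<j<m).\tag{A.4}$$

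Since $u_j\to\infty$, the index $m$ is finite. By (A.3) and (A.4), $f_{K+1}\le2\bar f$, and $f_j\le7f_{j-1}$ for $K<j<m$. Thus $\Phi_m\le50\Phi_{m-1}<16$, and part ii applies to every $j\le m$.

iv. *The projections.* Set $z_0=-e_0$, $z_m=Wr_m$, and

$$z_j=Wr_j+\frac a\beta\langle f^{(j+1)},Wr_j\rangle w=Wr_j+\frac a\beta\sigma_j(\Phi_j-f_j\zeta_j)\,w\qquad(1\le j<m).$$

For $j>K$ the projection is exact. For $1\le j\le K$, (A.3) gives

$$0\le\Phi_j\le K\bar f^2\le\bar f/u_j\le2\bar f\zeta_j .$$

Hence $\sigma_j|\Phi_j-\bar f\zeta_j|\le\sigma_j\bar f\zeta_j\le\bar f\|Wr_j\|$. So (4.2) holds with

$$\xi=\frac{a\bar f}\beta=\frac{6\tau a}{\beta N\sqrt\nu}\le C\xi_i\qquad(i=2,3).$$

v. *The run does not stop early.* For $1\le j\le K$, (A.3) gives $\zeta_j\ge1/(2u_j)\ge3\tau$. For $K<j<m$, we use (A.4), $\varrho^2-1\le3/N$, and (A.3) to obtain

$$\Psi_j\ge\frac{\bar\Phi}3\cdot\frac{u_j^2-u_{K+1}^2}{\varrho^2-1}\ge4\tau^2u_j^2-\frac19 .$$

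Thus $\zeta_j\ge1/(3u_j)+4\tau^2u_j\ge2\tau$. In both cases $\|z_j\|\ge\sigma_j\zeta_j>\tau$. Also, $\|z_m\|=\sigma_m\sqrt{\Phi_m}\ge3/8>\tau$.

Next, $\langle r_j,z_j\rangle>0$ for all $j\le m$. This is clear when the projection is exact. For $1\le j\le K$ it follows from

$$\langle r_j,z_j\rangle\ge\|Wr_j\|\big(\|Wr_j\|-\sigma_j\bar f\big),\qquad\bar f\le\frac1{Ku_j}<\zeta_j .$$

Finally, $T_1=\mathrm{span}\{z_0\}$, and $z_j\in T_{j+1}\setminus T_j$ for $1\le j<m$. Since $H$ is positive definite on each $T_j$, induction shows that Algorithm 2.1 with $\Delta=\infty$ has $V_j=T_j$ and produces the residuals (A.2). The hypothesis of Lemma 4.2 is therefore satisfied.

For (P2), $A\succeq(a/2)I\succeq(6/\kappa)I$, and the first part of Lemma 4.2 gives negative curvature and failure for large $\Delta$. For (P3), $\beta^2h=\frac23ah_m\in[2/3,0.7]$. The second part gives $H\succeq(a/14)I\succeq(6/\kappa)I$ and $\Gamma\ge3$, so the step fails for large $\Delta$ by (4.3). ∎

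## References

[1] E. Bergou, Y. Diouane, V. Kungurtsev, and C. W. Royer, *A nonmonotone matrix-free algorithm for nonlinear equality-constrained least-squares problems*, arXiv:2006.16340.

[2] J. Cullum and A. Greenbaum, *Relations between Galerkin and norm-minimizing iterative methods for solving linear systems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 223–247.

[3] G. H. Golub and Q. Ye, *Inexact preconditioned conjugate gradient method with inner-outer iteration*, SIAM J. Sci. Comput., 21 (1999), pp. 1305–1320.

[4] N. I. M. Gould, M. E. Hribar, and J. Nocedal, *On the solution of equality constrained quadratic programming problems arising in optimization*, SIAM J. Sci. Comput., 23 (2001), pp. 1376–1395.

[5] M. Heinkenschloss and D. Ridzal, *A matrix-free trust-region SQP method for equality constrained optimization*, SIAM J. Optim., 24 (2014), pp. 1507–1541.

[6] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

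[7] P. Jiránek and M. Rozložník, *Maximum attainable accuracy of inexact saddle point solvers*, SIAM J. Matrix Anal. Appl., 29 (2008), pp. 1297–1321.

[8] K. Kahl and H. Rittich, *The deflated conjugate gradient method: Convergence, perturbation and accuracy*, arXiv:1209.1963.

[9] A. V. Knyazev and I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1267–1280.

[10] Y. Notay, *Flexible conjugate gradients*, SIAM J. Sci. Comput., 22 (2000), pp. 1444–1460.

[11] V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003), pp. 454–477.

[12] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983), pp. 626–637.

[13] Ph. L. Toint, *Towards an efficient sparsity exploiting Newton method for minimization*, in Sparse Matrices and Their Uses, I. S. Duff, ed., Academic Press, 1981, pp. 57–87.
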